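# The sharp detection boundary for shared miscalibration in logistic regression with several continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Farrington's correction, the Hosmer–Lemeshow statistic is a score statistic for a correlation $\rho$ among records of similar risk, and it is locally optimal when the groups are given. We ask how much of this optimality survives estimation of the risk order. In our model, bins of $m$ consecutive true risks share a bounded random deviation, and the $d\ge2$ covariates have a density bounded above and below on a convex body. Put $\theta=\rho\{n(m-1)/2\}^{1/2}$. If $m=o(\sqrt n)$ and $\theta=\{2(d-1)\log(\sqrt n/m)\}^{1/2}+t$, the best worst-case power at asymptotic level $\alpha$ tends to $\alpha+(1-\alpha)\Phi(t)$. For known $m$, the boundary is attained by maximizing the corrected statistic over rankings near the fitted one. The usual test misses it by a power of $n$. For fixed $m$ the boundary is of order $\rho\asymp(\log n/n)^{1/2}$, yet with fitted-risk groups of bounded size the power tends to the level for every $\rho=o(1/\log^2n)$. For bins numbering much more than $\log^4n$, the local power available with known coefficients can be attained if and only if $m/\sqrt n\to\infty$.

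**Keywords:** Detection boundary, Farrington correction, Hosmer–Lemeshow test, scan statistic, score test

## 1 Introduction

The test of Hosmer and Lemeshow (1980) checks a logistic model by comparing observed and expected events in groups of neighbouring fitted risks. Ebrahim, Khattab and El-Kotory (2026) applied the correction of Farrington (1996) to these groups. They showed that the resulting statistic, $\mathrm{EF}$, is the score statistic for a within-group correlation in the model of Kupper and Haseman (1978). That score is uncorrelated with the score for the coefficients, and they concluded that the test is asymptotically locally most powerful against a miscalibration shared by records of similar risk. To illustrate this, they gave each bin of 25 consecutive true risks its own random deviation.

The orthogonality argument holds the groups fixed. The coefficients, however, also determine which records are neighbours. With two or more continuous covariates, an estimation error of order $n^{-1/2}$ moves a typical record by about $\sqrt n$ ranks, which disperses any small bin. What is the weakest shared miscalibration that can be detected when the risk order is unknown, and does $\mathrm{EF}$ detect it?

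We answer this for a fixed number $d\ge2$ of covariates with a density bounded above and below on a convex body, equal bins of $m$ records, and bounded random deviations. The signal $\theta$ is the mean of the standardized score computed with the true coefficients.

1. *The boundary.* For $m=o(\sqrt n)$, detection becomes possible at $\theta=\{2(d-1)\log(\sqrt n/m)\}^{1/2}$. We find the limiting minimax power throughout the transition, and a scan of $\mathrm{EF}$ over rankings that attains the boundary (Theorem 2).
2. *Fitted-risk groups.* For weak deviations and $G\gg\log^4n$ groups, we give the asymptotic power of $\mathrm{EF}$ with groups formed on the same data as the fit (Theorem 1). For fixed $m$, no such $G$ detects a correlation $\rho=o(n^{-1/4}/\log n)$, although the boundary is of order $(\log n/n)^{1/2}$.
3. *The range of the optimality claim.* With much more than $\log^4n$ bins, $\mathrm{EF}$ has the local power of the best test with known coefficients if $m/\sqrt n\to\infty$. If $m=O(\sqrt n)$, no test has that power uniformly in the coefficients (Theorem 3).

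The closest minimax result we know is that of Lee et al. (2023). They show that a debiased binned statistic is rate-optimal against Hölder miscalibration of a *given* predictor, whose risk order is therefore known. Estimated cells are treated for fixed $G$ by Moore and Spruill (1975) and Surjanovic et al. (2024), and tests based on an estimated index by Stute and Zhu (2005). Maximizing a score over a nuisance parameter goes back to Davies (1977), and Zhu and Zhang (2006) do this for homogeneity scores. In those problems the parameter is absent under the null; here it is estimable at the usual rate and still moves the boundary.

Our limiting power has the form known for one signal hidden among many independent Gaussian channels, and our lower bound uses the truncated second-moment method of that theory (Burnashev and Begmatov 1990; Ingster and Suslina 2003). What is new is the reduction of the regression problem, with its rank-based bins, to about $(\sqrt n/m)^{d-1}$ such channels.

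Section 2 sets out the model, Sections 3 and 4 give the theory, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 The statistic and the alternative

### 2.1 Model, groups and the corrected statistic

The records are $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^d$ and $y_i\in\{0,1\}$. Write $\tilde x_i=(1,x_i^\top)^\top$ and $\beta=(\beta_0,\beta_1^\top)^\top$, and let $\pi_i=\pi_i(\beta)=\operatorname{expit}(\tilde x_i^\top\beta)$ and $v_i=\pi_i(1-\pi_i)$. We assume:

**(A1)** The dimension $d\ge2$ is fixed. The $x_i$ are independent, with a common density that is bounded above and away from zero on a compact convex set $\mathcal X$ with nonempty interior, and zero elsewhere. The vector $\beta$ lies in a compact set $\mathcal B$ with nonempty interior, on which $\beta_1\ne0$.

The risk order depends only on the direction $w^*=\beta_1/\|\beta_1\|$. Let $\hat\beta$ be the maximum likelihood estimate and $\hat w$ its direction.

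For a unit vector $w$, let $\mathcal P_k(w)$ be the partition into $G=n/k$ blocks of $k\ge2$ consecutive values of $w^\top x_i$. Ties are broken by index, and block sizes are taken to divide $n$. With $\bar\pi_g$ the mean of the $\pi_i(\hat\beta)$ in block $g$, the corrected statistic in the pair form of Ebrahim et al. (2026, Lemma 2) and its standardization are

$$
\mathrm{EF}_k(w)=G+\sum_{g}\frac{\sum_{i\ne j\in g}(y_i-\bar\pi_g)(y_j-\bar\pi_g)}{k\bar\pi_g(1-\bar\pi_g)},
\qquad
T_k(w)=\frac{\mathrm{EF}_k(w)-G}{\{2G(1-1/k)\}^{1/2}} .
$$

Changing $w$ regroups the records and leaves the fitted risks as they are. The usual test rejects when $T_k(\hat w)>q_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Shared miscalibration

We call the $B=n/m$ blocks of $\mathcal P_m(w^*)$ *bins*, and keep the word *groups* for the blocks used by a test. Let $b(i)$ be the bin of record $i$.

**(A2)** The variables $u_1,\dots,u_B$ are independent of each other and of the covariates, with a fixed bounded law of mean zero and variance one. Given these and the covariates, the responses are independent with

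$$
\Pr(y_i=1\mid x,u)=p_i=\pi_i+(\rho v_i)^{1/2}u_{b(i)} .
\tag{1}
$$

Here $\rho\ge0$ is small enough to keep the $p_i$ away from 0 and 1. Denote the law of the data by $P_{\beta,\rho}$; the null hypothesis is $\rho=0$.

Given the covariates, $y_i$ has mean $\pi_i$, and two responses in one bin have correlation exactly $\rho$. Model (1) thus combines the correlation structure of Proposition 1 of Ebrahim et al. with the true-risk bins of their simulation, which used normal deviations on the logit scale. Put

$$
N_m=n(m-1)/2,\qquad \theta=\rho N_m^{1/2},
$$

so that $N_m$ is the number of pairs sharing a bin.

The quantities $m$, $k$, $\rho$ and $\beta\in\mathcal B$ may depend on $n$, so all limits are uniform over $\mathcal B$. Some results also use:

**(A3)** $\rho m\log^2n\to0$ and $G/\log^4n\to\infty$.

Since $\rho m\le2\theta/\sqrt B$, the first condition holds for all $\theta=o(\sqrt B/\log^2n)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

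### 2.3 The overlap of two groupings

Let $N_{m,k}(w,w')$ count the pairs that share a block in both $\mathcal P_m(w)$ and $\mathcal P_k(w')$. Define the *overlap*

$$
\kappa_{m,k}(w,w')=N_{m,k}(w,w')/(N_mN_k)^{1/2}\in[0,1].
$$

Let $\psi(s)=s\log(e/s)$ for $s\le1$ and $\psi(s)=1$ for $s>1$. This function is concave and nondecreasing.

**Lemma 1.** *Assume (A1) and let $0<r\le1$.*

*(a) If $\|w-w'\|=r$, then $\mathrm EN_{m,k}(w,w')\le Cnm\,\psi\{k/(nr)\}$.*

*(b) If $\|w-w'\|=r$, then $\kappa_{m,m}(w,w')\le C\psi\{m/(nr)\}+n^{-1/3}$ with probability at least $1-\exp(-cn^{1/3})$.*

*(c) If $m$ divides $k$, then $\mathrm E\sup_{w':\|w'-w\|\le r}\{1-N_{m,k}(w,w')/N_m\}\le C(nr/k)^{1/2}$.*

So the bins survive a rotation much smaller than $m/n$ and are dispersed by a much larger one. The overlap also determines how much of the signal a grouping retains. Let $\xi_i=(y_i-p_i)/\sqrt{v_i}$, and let

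$$
Z_k(w)=N_k^{-1/2}\sum\xi_i\xi_j ,
$$

where the sum is over the pairs $i<j$ that share a block of $\mathcal P_k(w)$.

**Lemma 2.** *Under (A1)–(A3), $\hat\beta-\beta=O_p(n^{-1/2})$. Uniformly over $\|w-w^*\|\le r_n=n^{-1/2}\log n$,*

$$
T_k(w)=Z_k(w)+\theta\,\kappa_{m,k}(w^*,w)+O_p\bigl\{G^{-1/2}\log^2n+(\rho m)^{1/2}\log n\bigr\}.
$$

## 3 Theory with groups formed on the fitted risk

**Theorem 1.** *Assume (A1)–(A3), let $0<\alpha<1$, and put $\hat\kappa=\kappa_{m,k}(w^*,\hat w)$. Then*

$$
P_{\beta,\rho}\{T_k(\hat w)>q_\alpha\}=\mathrm E\,\Phi(\theta\hat\kappa-q_\alpha)+o(1).
\tag{2}
$$

*(i) We have $\theta\hat\kappa=O_p\{\rho m\min(k,G)^{1/2}\log n\}$. Hence the power tends to $\alpha$ if $k$ is bounded. It also tends to $\alpha$, for every $k$ allowed by (A3), if $\rho m\,n^{1/4}\log n\to0$.*

*(ii) If $k/\sqrt n\to\infty$ and $m$ divides $k$, then $\hat\kappa=\{(m-1)/(k-1)\}^{1/2}\{1+o_p(1)\}$. In that case the power tends to one if $\rho m\sqrt G\to\infty$.*

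Take $k=m=25$ and $\rho=1/\log^3n$. The score computed on the true bins has a mean of order $\sqrt n/\log^3n$ standard deviations, yet the test on the fitted groups has limiting power $\alpha$.

For small bins, parts (i) and (ii) show that the best rate is obtained with groups of roughly $\sqrt n$ records, which are large enough to contain a dispersed bin. Up to a logarithm, the test then needs $\rho m$ of order $n^{-1/4}$.

At $\rho=0$, equation (2) shows that the level is asymptotically correct. For small groups ranked on several covariates, Ebrahim et al. had checked this by simulation.

## 4 Theory for arbitrary tests

A sequence of possibly randomized tests $\phi_n$ has *asymptotic level* $\alpha$ if $\limsup_n\sup_{\mathcal B}\mathrm E_{\beta,0}\phi_n\le\alpha$. Its *worst-case power* is $\inf_{\mathcal B}\mathrm E_{\beta,\rho}\phi_n$.

### 4.1 A scan over rankings

Suppose $m=o(\sqrt n)$, and put

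$$
L=\log(\sqrt n/m),\qquad \lambda=\{2(d-1)L\}^{1/2}.
$$

Fix a maximal set $\mathcal G$ of unit vectors at mutual distances of at least $m/(nL^2)$. The *scan test* rejects when

$$
\max\bigl\{T_m(w):w\in\mathcal G,\ \|w-\hat w\|\le Ln^{-1/2}\bigr\}>\lambda+L^{-1/4}.
\tag{3}
$$

It requires one logistic fit and $O\{(L^3\sqrt n/m)^{d-1}\}$ sorts. It uses $m$, but neither $\rho$ nor the law of the deviations.

### 4.2 The detection boundary

**Theorem 2.** *Assume (A1), (A2), $m=o(\sqrt n)$ and $\theta-\lambda\to t\in[-\infty,\infty]$. If $t=\infty$, assume also that $\rho m\log^2n\to0$. Let $0\le\alpha<1$.*

*(i) Every sequence of tests of asymptotic level $\alpha$ satisfies*

$$
\limsup_n\ \inf_{\beta\in\mathcal B}\mathrm E_{\beta,\rho}\phi_n\le\alpha+(1-\alpha)\Phi(t).
$$

*(ii) The scan test has asymptotic level zero, and its worst-case power tends to $\Phi(t)$. If it is supplemented by an independent rejection with probability $\alpha$, it attains the bound in (i).*

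The proof of (i) uses the level at a single interior point of $\mathcal B$, and alternatives whose coefficients are within $o(n^{-1/2})$ of that point. For fixed $m$ the boundary is

$$
\rho\sim\left\{\frac{2(d-1)\log n}{n(m-1)}\right\}^{1/2}.
$$

Not knowing the order therefore costs a factor $\{(d-1)\log n\}^{1/2}$ in $\rho$, relative to $\theta=1$. By Theorem 1, replacing the order by its estimate costs at least a factor of order $n^{1/4}/\log n$.

### 4.3 When the score test remains optimal

**Theorem 3.** *Assume (A1), (A2), $B/\log^4n\to\infty$, $\theta\to\theta_0\in(0,\infty)$ and $0<\alpha<1$. With $\beta$ known, the power of the most powerful test of level $\alpha$ tends to $\Pi=\Phi(\theta_0-q_\alpha)$. With $\beta$ unknown:*

*(i) If $m/\sqrt n\to\infty$, the test $T_m(\hat w)>q_\alpha$ has asymptotic level $\alpha$ and power tending to $\Pi$.*

*(ii) If $m=O(\sqrt n)$, the worst-case power of every sequence of tests of asymptotic level $\alpha$ has upper limit strictly below $\Pi$.*

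*(iii) If $m=o(\sqrt n)$, that upper limit is at most $\alpha$.*

### 4.4 One continuous covariate

The powers against shared miscalibration quoted by Ebrahim et al. come from a design with one continuous and one binary covariate. Such a design is outside (A1), and its bins cannot be fully dispersed.

**Proposition 1.** *Suppose one covariate has no ties and the others take $K$ distinct patterns. If $w$ and $w'$ give that covariate nonzero coefficients of the same sign, then*

$$
\kappa_{m,m}(w,w')\ge\frac{m/(2K)-1}{m-1}.
$$

For $m=25$ and $K=2$ the overlap exceeds $0.21$ at every sample size. The vanishing overlap behind Theorem 1(i) could not have appeared in that design.

## 5 Discussion

Orthogonality of the scores removes the effect of estimation on the fitted risks, but not its effect on the grouping. Under the assumptions of the theorems, the second effect is governed by $m/\sqrt n$.

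- If many more than $\sqrt n$ records share a deviation, the corrected test with matching groups is asymptotically optimal.
- If far fewer do, the statistic still attains the boundary, provided it is maximized over the rankings compatible with the fit.
- Small fitted-risk groups keep the level, but they do not by themselves resolve misfit on a fine scale of true risk.

The results are asymptotic, and we report no simulations. The proof of Theorem 2 neglects terms of order $(\log L)/\sqrt L$, so the threshold in (3) should not be taken as a finite-sample critical value; at $n=4000$ and $m=25$, $\sqrt n/m$ is only about 2.5. We have not treated unbounded covariates, growing $d$, designs that mix several continuous covariates with discrete ones, or the robustness of the scan to gross errors. The theorems do not concern smooth departures such as a wrong link.

## Appendix: Proofs

We use Hoeffding's inequality, the bounded-differences inequality (McDiarmid 1989), and the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin 2013). If $\zeta$ has independent, centred, uniformly bounded coordinates, then for every matrix $A$

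$$
\|\zeta^\top A\zeta-\mathrm E\,\zeta^\top A\zeta\|_{\mathrm{se}}\le C\|A\|_F ,
\tag{4}
$$

where $\|\cdot\|_{\mathrm{se}}$ is the sub-exponential norm. Throughout, $z_i=(y_i-\pi_i)/\sqrt{v_i}$.

**Proof of Lemma 1.** (a) Let $f_w$ and $f_{w'}$ be the densities of $s=w^\top x$ and $s'=w'^\top x$, which are bounded, and let $f$ be their joint density. Let $\ell(s)$ be the distance from $s$ to the ends of the interval $w^\top\mathcal X$, and define $\ell'(s')$ likewise.

The set $\mathcal X$ contains the convex hull of a fixed ball and of the extreme points in the directions $\pm w$. Its slice at $s$ therefore contains a $(d-1)$-dimensional ball of radius $c\ell(s)$. A convex body contains the two cones over any of its sections, so the uniform law on the slice has one-dimensional marginal densities at most $C/\ell(s)$. The component of $w'$ orthogonal to $w$ has length at least $r/2$. Hence $f(s,s')/f_w(s)\le C/\{r\ell(s)\}$, and symmetrically for $w'$.

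Let $(U,U')$ be the probability transforms of $(s,s')$. Since $1/(f_wf_{w'})\le f_w^{-2}+f_{w'}^{-2}$, their joint density $h$ satisfies

$$
h=\frac{f}{f_wf_{w'}}\le\frac Cr\left\{\frac1{\ell f_w}+\frac1{\ell'f_{w'}}\right\}.
$$

For $\varepsilon\le1$ let $H=\{\ell\ge\varepsilon,\ \ell'\ge\varepsilon\}$. Then $\Pr(H^c)\le C\varepsilon$ and $\int_Hh^2=\mathrm E(h1_H)\le Cr^{-1}\log(e/\varepsilon)$.

For two independent records put $\Delta=|U_1-U_2|$ and $\Delta'=|U_1'-U_2'|$. Separating the event that one of them is outside $H$, and using the Cauchy–Schwarz inequality on the rest, gives

$$
\Pr(\Delta\le a,\ \Delta'\le a')\le Ca\varepsilon+4aa'\int_Hh^2\le Ca\,\psi(a'/r).
\tag{5}
$$

The last step takes $\varepsilon=a'/r$. If $a'>r$, the final bound follows from $\Pr(\Delta\le a)\le2a$.

Given the two records, the number of others between them in the $w$-order is binomial$(n-2,\Delta)$. By Markov's inequality for its Laplace transform at $1/m$, this number is below $m$ with probability at most $C\exp(-cn\Delta/m)$. The same holds for $w'$, $\Delta'$ and $k$.

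Split according to the integer part of $\max(n\Delta/m,n\Delta'/k)$, and use (5) and $\psi(js)\le j\psi(s)$. The probability that the two rank distances are below $m$ and $k$, respectively, is at most

$$
C\sum_{j\ge1}e^{-cj}j^2\,\frac mn\,\psi\{k/(nr)\}.
$$

Summing over pairs proves (a).

(b) Let $D\ge N_{m,m}(w,w')$ count the pairs at rank distance below $m$ in both orders. The preceding argument bounds $\mathrm ED$. Deleting a record removes at most $2m$ counted pairs, and in each order it brings at most $m$ pairs from distance $m$ to distance $m-1$. Replacing a record therefore changes $D$ by at most $8m$. Apply the bounded-differences inequality with deviation $N_mn^{-1/3}$.

(c) Let $I$ count the pairs with $|w^\top(x_i-x_j)|\le r\operatorname{diam}\mathcal X$, so that $\mathrm EI\le Cn^2r$. Only these pairs can be inverted by a $w'$ within $r$ of $w$, so the total rank displacement is at most $2I$.

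A record changes its $k$-block only if it moves more than $a$ ranks or starts within $a$ ranks of another block. At most $2I/a+2an/k$ records do so. Because $\mathcal P_m(w)$ refines $\mathcal P_k(w)$, every lost pair contains such a record, and each record belongs to $m-1$ pairs. Take $a=(nrk)^{1/2}$. ∎

**Proof of Lemma 2.** Condition on the covariates. Let $J$ be the $n\times B$ incidence matrix of the bins, so that $z=\xi+\sqrt\rho\,Ju$ and $\|J\|_{\rm op}^2=m$.

For a fixed vector $a$, a fixed symmetric $A$ with zero diagonal and $s\ge1$, with probability at least $1-Ce^{-s}$,

$$
\begin{gathered}
|a^\top z|\le C\sqrt s\,\|a\|,\qquad |\xi^\top A\xi|\le Cs\|A\|_F,\\
|z^\top Az-\xi^\top A\xi-\rho\operatorname{tr}(J^\top AJ)|\le Cs(\rho m)^{1/2}\|A\|_F .
\end{gathered}
\tag{6}
$$

The first bound is Hoeffding's inequality for $\xi$ given $u$ and for $u$, using $\rho m\le1$. The second is (4) given $u$.

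For the third, (4) gives $\|AJu\|^2\le Csm\|A\|_F^2$, and Hoeffding's inequality then bounds the cross term $2\sqrt\rho\,\xi^\top AJu$. By (4) again, $\rho u^\top J^\top AJu$ is within $Cs\rho m\|A\|_F$ of its mean.

By the first bound in (6), the logistic score at $\beta$ is $O_p(\sqrt n)$. With probability tending to one, the information has eigenvalues of order $n$ on the unit ball around $\beta$. Concavity of the log likelihood gives $\hat\beta-\beta=O_p(n^{-1/2})$.

Now fix $w$ within $r_n$ of $w^*$, and compute $\mathrm{EF}_k(w)$ with a fixed $\beta'$ in place of $\hat\beta$, where $\|\beta'-\beta\|\le r_n$. In group $g$ write

$$
y_i-\bar\pi_g=\varepsilon_i+c_i-\delta_g ,
$$

where $\varepsilon_i=y_i-\pi_i$, $c_i$ is $\pi_i$ minus its group mean, and $|\delta_g|\le Cr_n$. Let $\omega_g$ be $r_n$ plus the range of $w^\top x_i$ in $g$. Then $|c_i|\le C\omega_g$. The ranges have a bounded sum, so $\sum_g\omega_g^2\le C\log^2n$.

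With $V_g=k\bar\pi_g(1-\bar\pi_g)$,

$$
\mathrm{EF}_k(w)-G=\sum_g\frac1{V_g}\Bigl[\sum_{i\ne j\in g}\varepsilon_i\varepsilon_j-2\sum_{i\in g}\varepsilon_i\{c_i+(k-1)\delta_g\}+k(k-1)\delta_g^2-\sum_{i\in g}c_i^2\Bigr].
$$

The last two terms total $O(\log^2n)$. The linear term is $a^\top z$ with $\|a\|\le C\log n$. The quadratic term equals $k^{-1}\sum_g\sum_{i\ne j\in g}z_iz_j+z^\top Az$, where $A$ is supported within groups and $|A_{ij}|\le C\omega_g/k$. Consequently

$$
\|A\|_F\le C\log n,\qquad \rho|\operatorname{tr}(J^\top AJ)|\le C\rho m\sum_g\omega_g\le C\rho m\sqrt G\log n .
$$

Apply (6) with $s=C\log n$, and divide by $\{2G(1-1/k)\}^{1/2}=2\sqrt{N_k}/k$. Up to the stated error, the result is $z^\top A_0z$, where $A_0$ has entries $1/(2\sqrt{N_k})$ for distinct records in the same group. We have $\|A_0\|_F^2=1/2$, $\xi^\top A_0\xi=Z_k(w)$ and $\rho\operatorname{tr}(J^\top A_0J)=\theta\kappa_{m,k}(w^*,w)$. A further use of (6) gives the expansion.

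It remains to make it uniform. The hyperplanes $(x_i-x_j)^\perp$ generate at most $Cn^{2d}$ orders. On a fixed partition the statistic is $Cn$-Lipschitz in $\beta'$. A union bound over the orders and over an $n^{-2}$-net for $\beta'$, with a large constant in $s$, gives uniformity in both arguments. We may then set $\beta'=\hat\beta$. ∎

The theorems need three more lemmas.

**Lemma 3.** *Let $\zeta_i$ be independent and uniformly bounded, with mean zero and variance one. Let $Q=\sum_{i<j}A_{ij}\zeta_i\zeta_j$ have variance $\sigma^2$, where $A$ is symmetric with absolute row sums at most $\gamma$. If $\gamma(1+\sigma)^3\to0$, then $\log\mathrm Ee^Q=\sigma^2/2+o(1)$.*

*Proof.* Put $W_j=\sum_{i<j}A_{ij}\zeta_i$ and $V=\sum_jW_j^2$. The triangular part of $A$ has operator norm at most $\gamma$ and Frobenius norm $\sigma$. By (4), $\|V-\sigma^2\|_{\rm se}\le C\gamma\sigma$, so

$$
\log\mathrm Ee^{sV}=s\sigma^2+o(1)\quad\text{whenever } s\gamma\sigma\to0 .
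\tag{7}
$$

Let $K_j$ be the cumulant generating function of $\zeta_j$. Successive conditioning shows that $\exp\{aQ-\sum_jK_j(aW_j)\}$ has mean one. Since $|W_j|\le C\gamma$, we have $\sum_jK_j(aW_j)=a^2V\{1+O(\gamma)\}/2$ for $0<a\le2$.

Take $\eta=\{\gamma/(1+\sigma)\}^{1/2}$, $a=1+\eta$ and the conjugate exponent $a'=a/\eta$. Hölder's inequality, applied with the mean-one variables at $a$ and at $1/a$, gives

$$
\mathrm Ee^Q\le\bigl\{\mathrm Ee^{a'a(1+C\gamma)V/2}\bigr\}^{1/a'},\qquad
1\le(\mathrm Ee^Q)^{1/a}\bigl\{\mathrm Ee^{-a'(1-C\gamma)V/(2a^2)}\bigr\}^{1/a'} .
$$

Both $a'\gamma\sigma$ and $(\eta+\gamma)\sigma^2$ tend to zero, so (7) yields matching upper and lower bounds. ∎

In particular, under the null and uniformly in the covariates,

$$
\log\mathrm E\bigl\{e^{aZ_m(w)+a'Z_m(w')}\mid x\bigr\}=\tfrac12\{a^2+2aa'\kappa_{m,m}(w,w')+a'^2\}+o(1)
\tag{8}
$$

whenever $(1+|a|+|a'|)^4/\sqrt B\to0$.

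**Lemma 4.** *Fix the covariates, risks $\pi_i$ bounded away from 0 and 1, and any partition into bins of size $m$. Let $P_1$ be model (1) on these bins and $P_0$ its null. Let $Z=N_m^{-1/2}\sum z_iz_j$, summed over the pairs $i<j$ in a common bin. If $(1+\theta)^3/\sqrt B\to0$, then uniformly*

$$
\mathrm E_0\bigl|dP_1/dP_0-e^{\theta Z-\theta^2/2}\bigr|\to0 .
$$

*Proof.* Put $\nu=\rho m$, so that $B\nu^3\le8\theta^3/\sqrt B\to0$. For one bin let $Y=\sum_{i<j}z_iz_j$. The likelihood ratio of the bin is

$$
\ell=\mathrm E_u\prod_i(1+\sqrt\rho\,uz_i)=1+\rho Y+R .
$$

Distinct products of the $z_i$ are orthonormal under $P_0$, so

$$
\mathrm E_0R^2=\sum_{j\ge3}\binom mj\rho^j(\mathrm Eu^j)^2\le C\nu^3 .
$$

By (4), $\|\rho Y\|_{\rm se}\le C\nu$. Hence $\mathrm E_0(e^{\rho Y}-1-\rho Y)^2\le C\nu^4$ and $\mathrm E_0e^{\rho Y}=1+\rho^2m(m-1)/4+O(\nu^3)$.

Also $\rho Y\ge-\rho\sum z_i^2/2\ge-C\nu$. Thus $\tilde\ell=e^{\rho Y}/\mathrm E_0e^{\rho Y}$ is eventually at least $1/2$, and $\mathrm E_0\{(\ell-\tilde\ell)^2/\tilde\ell\}\le C\nu^3$.

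The chi-squared divergence between the products over bins is therefore at most $(1+C\nu^3)^B-1\to0$. The product of the $\tilde\ell$ is $\exp\{\theta Z-\theta^2/2+o(1)\}$, with a nonrandom $o(1)$. ∎

The next lemma deals with the dependence of the groups on the responses. Conditioning on the sufficient statistic follows McCullagh (1985), and the partial Fourier inversion follows Holst (1981). With continuous covariates that statistic determines all the responses, so we first perturb it slightly.

**Lemma 5.** *Assume (A1)–(A3), and write $\hat{\mathcal P}=\mathcal P_k(\hat w)$.*

*(a) For any real functions $g_n$ of the covariates and a partition,*

$$
\Pr\{Z_k(\hat w)\le g_n(x,\hat{\mathcal P})\}-\mathrm E\,\Phi\{g_n(x,\hat{\mathcal P})\}\to0 .
$$

*(b) There is a randomized slope $\tilde\beta_1$ that orders the records as $\hat\beta_1$ does, with probability tending to one. For each $\varepsilon>0$ there are events $\mathcal E_n$ of probability at least $1-\varepsilon-o(1)$ on which $\|\tilde\beta_1-\beta_1\|\le C_\varepsilon n^{-1/2}$. Restricted to $\mathcal E_n$, the law of $\tilde\beta_1$ given the covariates has density at most $C_\varepsilon n^{d/2}$.*

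*Proof.* **Step 1: the design.** With probability tending to one, $n^{-1}\sum\tilde x_i\tilde x_i^\top$ has eigenvalues at least $c$, and

$$
\sum_i\sin^2(\tau^\top\tilde x_i/2)\ge cn\min(\|\tau\|^2,1)\quad\text{for all }\tau\in[-\pi,\pi]\times\mathbb R^d,\ \|\tau\|\le n^4 .
\tag{9}
$$

For small $\tau$, (9) follows from the eigenvalue bound. Away from zero, the expectation of a summand is bounded below, by continuity and the Riemann–Lebesgue lemma. Hoeffding's inequality on a net of polynomial size then gives (9). Condition on such covariates and on $u$.

**Step 2: a fixed partition.** Let $S=\sum\tilde x_iy_i$, with conditional mean $\mu$ and covariance $\Sigma$. The eigenvalues of $\Sigma$ are of order $n$. For a fixed partition into blocks of size $k$, the pair statistic $Z=\sum_gZ_g$ in the $\xi_i$ and the sum $S=\sum_gS_g$ are sums over independent blocks.

They are uncorrelated, and $\operatorname{var}Z=1+O(\sqrt\rho)$. Each block contributes a fourth moment $O(G^{-2})$ to $(Z,\Sigma^{-1/2}(S-\mu))$. By Lyapunov's theorem this vector is asymptotically standard normal, along any sequence of conditioning values and partitions.

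Put $\sigma_g^2=\operatorname{var}Z_g$ and $e_g=1-|\mathrm Ee^{\mathrm i\tau^\top S_g}|^2$, which is the variance of $e^{\mathrm i\tau^\top S_g}$. Expanding $e^{\mathrm iaZ_g}$ and using $\mathrm EZ_g=0$ gives

$$
|\mathrm Ee^{\mathrm iaZ_g+\mathrm i\tau^\top S_g}|\le(1-e_g)^{1/2}+|a|\sigma_ge_g^{1/2}+\tfrac12a^2\sigma_g^2\le1-\tfrac14e_g+\tfrac32a^2\sigma_g^2 .
$$

Let $s_g$ be the part of the sum (9) that comes from block $g$. Since

$$
|\mathrm Ee^{\mathrm i\tau^\top\tilde x_iy_i}|^2=1-4p_i(1-p_i)\sin^2(\tau^\top\tilde x_i/2),
$$

we have $e_g\ge c\min(s_g,1)$. Moreover $s_g\le Ck\min(\|\tau\|^2,1)$, so (9) gives $\sum_ge_g\ge c\min(n\|\tau\|^2,G)$. On the range of (9), therefore,

$$
|\mathrm Ee^{\mathrm iaZ+\mathrm i\tau^\top S}|\le C_a\exp\{-c\min(n\|\tau\|^2,G)\}.
\tag{10}
$$

**Step 3: inversion.** Obtain $\tilde S\in\mathbb Z\times\mathbb R^d$ by adding independent $N(0,n^{-6})$ noise to the last $d$ coordinates of $S$. With respect to counting measure times Lebesgue measure, $\mathrm E(e^{\mathrm iaZ};\tilde S\in ds)$ has density

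$$
h(a,s)=(2\pi)^{-d-1}\int_{[-\pi,\pi]\times\mathbb R^d}e^{-\mathrm i\tau^\top s}\,\mathrm E\bigl(e^{\mathrm iaZ+\mathrm i\tau^\top S}\bigr)\,e^{-\|\tau_1\|^2/(2n^6)}\,d\tau ,
$$

where $\tau_1$ denotes the last $d$ coordinates of $\tau$.

The region $\|\tau\|>n^4$ contributes less than any power of $n$, because of the Gaussian factor. So does the rest of the region $n\|\tau\|^2>G$, by (10) and $G/\log n\to\infty$. On the remaining region, rescale by $\Sigma^{1/2}$ and use Step 2 with dominated convergence. With $\varphi_n$ the $N(\mu,\Sigma)$ density, this gives, for each fixed $a$,

$$
h(a,s)=e^{-a^2/2}\varphi_n(s)+o(n^{-(d+1)/2}),
\tag{11}
$$

uniformly in $s$, the partition and the conditioning values.

**Step 4: the fitted partition.** Let $\beta(s)$ be the solution $\beta'$ of $\sum\tilde x_i\pi_i(\beta')=s$, and put $\tilde\beta=\beta(\tilde S)$. Let $\mathcal E_n$ be the event that Step 1 holds and that both $\|\mu-\sum\tilde x_i\pi_i\|$ and $\|\tilde S-\mu\|$ are at most $R\sqrt n$. By Chebyshev's inequality it has the required probability for large $R$. On this range $\beta(s)$ exists, is $C/n$-Lipschitz, and lies within $C_Rn^{-1/2}$ of $\beta$.

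Fix the first coordinate of $s$. The map from the other coordinates to the slope of $\beta(s)$ is injective, because the slope and the event total determine the intercept. Its Jacobian matrix is a principal block of the inverse information, with determinant of order $n^{-d}$. There are $O(R\sqrt n)$ values of the first coordinate, and $h(0,s)\le Cn^{-(d+1)/2}$. This proves the density bound.

On $\mathcal E_n$, outside an event of vanishing probability, $\|\tilde\beta-\hat\beta\|\le n^{-3}$. The two orders can then differ only if $\tilde\beta_1$ is within $n^{-3}$ of a hyperplane $(x_i-x_j)^\perp$. By the density bound this has probability at most

$$
C_R\,n^2\,n^{d/2}\,n^{-3}\,n^{-(d-1)/2}\to0 .
$$

Since $\varepsilon$ is arbitrary, (b) follows.

Finally, given $\tilde S=s$, the partition defined by $\beta(s)$ is fixed. Its pair statistic has conditional characteristic function $h(a,s)/h(0,s)$. By (11), this tends to $e^{-a^2/2}$ uniformly over $\|s-\mu\|\le R\sqrt n$. The conditional distribution functions therefore converge uniformly to $\Phi$. Integrating, using (b) and letting $\varepsilon\downarrow0$ proves (a). ∎

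**Proof of Theorem 1.** By Lemma 2, $T_k(\hat w)=Z_k(\hat w)+\theta\hat\kappa+o_p(1)$. The overlap $\hat\kappa$ is a function of the covariates and $\hat{\mathcal P}$. Apply Lemma 5(a) with thresholds $q_\alpha-\theta\hat\kappa\pm\varepsilon$, and let $\varepsilon\downarrow0$. This gives (2).

(i) Let $\tilde w$ be the direction of $\tilde\beta_1$. By Lemma 5(b), the part of $\mathcal E_n$ on which $\|\tilde w-w^*\|<\eta n^{-1/2}$ has probability at most $C_\varepsilon\eta^{d-1}$. On the rest of $\mathcal E_n$, the density bound, Fubini's theorem and Lemma 1(a) bound the expectation of $N_{m,k}(w^*,\tilde w)$ by $C_\varepsilon nm\,\psi\{k/(\eta\sqrt n)\}$. Hence

$$
\theta\hat\kappa=\rho N_{m,k}(w^*,\hat w)/\sqrt{N_k}=O_p\{\rho m\sqrt G\,\psi(k/\sqrt n)\}.
$$

Now use $\sqrt G\,\psi(k/\sqrt n)\le C\min(k,G)^{1/2}\log n$ and $\min(k,G)\le\sqrt n$.

(ii) Since $\hat w-w^*=O_p(n^{-1/2})$, Lemma 1(c) gives $N_{m,k}(w^*,\hat w)/N_m\to1$ in probability. This is the stated formula for $\hat\kappa$, and it makes $\theta\hat\kappa$ of exact order $\rho m\sqrt G$. ∎

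**Proof of Theorem 2.** (i) We may assume $t<\infty$, so that $\theta^2=O(L)$. Since $B\ge\sqrt n$ eventually, Lemma 4 applies, as does (8) for $|a|,|a'|\le\theta+O(1)$.

Fix an interior point $\beta^\circ$ of $\mathcal B$, and put $P_0=P_{\beta^\circ,0}$. Choose a maximal set $\mathcal W$ of unit vectors that lie within $n^{-1/2}/L$ of the direction of $\beta^\circ$ and have mutual distances of at least $L^2m/n$. By a volume comparison,

$$
|\mathcal W|\asymp(e^L/L^3)^{d-1}.
$$

For $w\in\mathcal W$, obtain $\beta_w\in\mathcal B$ by rotating the slope of $\beta^\circ$ to the direction $w$. Let $P'_w$ be model (1) with bins $\mathcal P_m(w)$ but with the risks of $\beta^\circ$. Given $x$ and $u$, the success probabilities under $P'_w$ and $P_{\beta_w,\rho}$ differ by at most $Cn^{-1/2}/L$. The Hellinger bound for product measures shows that their total variation distance is at most $C/L$.

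Let $Z_w$ be $Z_m(w)$ as defined under $P_0$, and put $\Lambda_w=\exp(\theta Z_w-\theta^2/2)$. By Lemma 4, uniformly in $w$,

$$
\mathrm E_{\beta_w,\rho}(1-\phi_n)=\mathrm E_0\{(1-\phi_n)\Lambda_w\}+o(1).
\tag{12}
$$

By Lemma 1(b) and a union bound, with probability tending to one all distinct $w,w'\in\mathcal W$ satisfy

$$
\kappa_{m,m}(w,w')\le C\psi(L^{-2})+n^{-1/3}=o(1/L).
$$

Condition on such covariates. For fixed $a$ and $a'$, (8) gives, uniformly over distinct pairs,

$$
\mathrm E_0\bigl\{\Lambda_w\Lambda_{w'}e^{a(Z_w-\theta)+a'(Z_{w'}-\theta)}\bigr\}\to e^{(a^2+a'^2)/2}.
$$

So the measure $\Lambda_w\Lambda_{w'}\,dP_0$ has mass tending to one, and under it $(Z_w-\theta,Z_{w'}-\theta)$ converges to two independent standard normal variables. In the same way, $Z_w-\theta$ is asymptotically standard normal under $\Lambda_w\,dP_0$.

Fix a real $s<-t$, and define

$$
\bar\Lambda=|\mathcal W|^{-1}\sum_{w\in\mathcal W}\Lambda_w1\{Z_w\le\theta+s\}.
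$$

Then $\mathrm E_0\bar\Lambda\to\Phi(s)$, and the off-diagonal terms of $\mathrm E_0\bar\Lambda^2$ total $\Phi(s)^2+o(1)$. For some $\varepsilon>0$ we eventually have $|\theta+s|\le\lambda-\varepsilon$. The diagonal terms therefore total at most

$$
\frac{2e^{\theta^2/2+\theta s}}{|\mathcal W|}\le\frac{2e^{(\lambda-\varepsilon)^2/2}}{|\mathcal W|}\le CL^{3(d-1)}e^{-\varepsilon\lambda}\to0 .
$$

Hence $\bar\Lambda\to\Phi(s)$ in conditional mean square, uniformly over the retained covariates. Averaging (12) over $\mathcal W$ gives

$$
\sup_{\mathcal B}\mathrm E_{\beta,\rho}(1-\phi_n)\ge\mathrm E_0\{(1-\phi_n)\bar\Lambda\}-o(1)\ge(1-\alpha)\Phi(s)-o(1).
$$

Letting $s\uparrow-t$ proves (i).

(ii) Condition (A3) holds with $k=m$. With probability tending to one, $\|\hat w-w^*\|\le Ln^{-1/2}/2$. The scanned directions then belong to the nonrandom set of points of $\mathcal G$ within $2Ln^{-1/2}\le r_n$ of $w^*$. This set has at most $C(L^3e^L)^{d-1}$ elements.

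Under the null, the error in Lemma 2 is $O_p(n^{-1/4}\log^2n)=o_p(L^{-1/4})$. Put $a=\lambda+L^{-1/4}/2$. By (8) and Markov's inequality, $\Pr\{Z_m(w)>a\}\le2e^{-a^2/2}$. The size is therefore at most

$$
CL^{3(d-1)}\exp(-\lambda L^{-1/4}/2)+o(1)\to0 .
$$

Under the alternative, let $w^\dagger\in\mathcal G$ be nearest to $w^*$. By maximality it is within $m/(nL^2)$ of $w^*$, so it is scanned with probability tending to one. Lemma 1(c) gives $\kappa_{m,m}(w^*,w^\dagger)=1-O_p(1/L)$. Since $\lambda/L\to0$, Lemma 2 yields

$$
T_m(w^\dagger)-\lambda=Z_m(w^\dagger)+(\theta-\lambda)\{1-o_p(1)\}+o_p(1).
$$

By Step 2 of the proof of Lemma 5, $Z_m(w^\dagger)$ is asymptotically standard normal. The worst-case power thus has lower limit at least $\Phi(t)$, and part (i) with $\alpha=0$ gives the matching upper limit. The statement on randomization follows at once. ∎

**Proof of Theorem 3.** Condition (A3) holds with $k=m$. By Lemma 4, the likelihood ratio at known $\beta$ is $\exp\{\theta Z_m(w^*)-\theta^2/2\}$, up to an error that vanishes in mean. Together with (8) and the Neyman–Pearson lemma, this gives $\Pi$. Part (i) follows from Theorem 1(ii) and (2), and part (iii) from Theorem 2(i) with $t=-\infty$.

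For (ii), suppose the worst-case power tends to $\Pi$ along a subsequence. For any sequence $\beta\in\mathcal B$, with $Z=Z_m(w^*)$, comparison of sizes and powers gives

$$
\mathrm E_{\beta,0}\bigl[(1\{Z>q_\alpha\}-\phi_n)(e^{\theta Z}-e^{\theta q_\alpha})\bigr]\le o(1).
$$

The integrand is nonnegative, and $Z$ has a continuous limit law. With Lemma 2, it follows that $\phi_n-1\{T_m(w^*)>q_\alpha\}\to0$ in $P_{\beta,0}$-probability.

Apply this at an interior point $\beta$ with direction $w$, and at the point $\beta'$ obtained by rotating its slope to a direction $w'$ with $\|w'-w\|=Rn^{-1/2}$. The two null laws have bounded chi-squared divergence, so they are contiguous. Hence the events $\{T_m(w)>q_\alpha\}$ and $\{T_m(w')>q_\alpha\}$ differ with $P_{\beta,0}$-probability tending to zero.

For a large fixed $R$, however, Lemma 1(a) and $m=O(\sqrt n)$ give $\kappa_{m,m}(w,w')\le1/2$ with probability at least $1/2$. By Lemma 2 and (8), given such covariates the two statistics are asymptotically bivariate normal with correlation at most $1/2$. The two events then differ with probability bounded away from zero, a contradiction. ∎

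**Proof of Proposition 1.** Within one pattern, $w$ and $w'$ order the records identically, and each partition cuts this list into at most $B$ intervals. The common refinement therefore has at most $2KB$ blocks. If their sizes are $n_j$, the Cauchy–Schwarz inequality gives

$$
N_{m,m}(w,w')=\tfrac12\Bigl(\sum_jn_j^2-n\Bigr)\ge\frac n2\Bigl(\frac m{2K}-1\Bigr).
$$

Dividing by $N_m$ completes the proof. ∎
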